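\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\x{{\bf x}}
\def\xt{\tilde{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\w{{\bf w}}
\def\g{{\bf g}}
\def\1{{\bf 1}}
\def\mR{{\mathbb R}}
\def\mP{{\mathbb P}}
\def\mE{{\mathbb E}}
\def\cE{{\cal E}}
\def\cI{{\cal I}}
\def\cJ{{\cal J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\erfi}{erfi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Random linear systems with sparse solutions -- two equations at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

In \cite{Sto} Stojnic determined, in every finite dimension, the probability that $\ell_1$ minimization fails to recover a sparse vector from Gaussian equations, both with and without a nonnegativity constraint. That proof, like every other one known to us, rests on the conic Crofton formula of integral geometry. We give a short proof of both results that uses no integral geometry. If recovery fails with $m$ equations and succeeds with $m+2$, then the last two measurements map the competing solutions onto a polygon, and the true solution goes to a vertex. A vertex of a polygon lies on two edges. Taking expectations in this statement gives the drop in the failure probability between $m$ and $m+2$ equations, and the formulas of \cite{Sto} are the resulting telescoping sums.

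\vspace*{0.25in} \noindent {\bf Index Terms: Sparse recovery; $\ell_1$ minimization; exact failure probability; Gaussian polytopes}.

\section{Introduction}
\label{sec:intro}

Let $A$ be an $m\times n$ matrix with i.i.d.\ standard normal entries, let $\xt\in\mR^n$ be a fixed vector with $k$ nonzero entries, $1\le k\le m\le n$, and let $\y=A\xt$. The \emph{standard} $\ell_1$ method tries to recover $\xt$ by solving
\begin{equation}
\min\|\x\|_1\quad\mbox{subject to}\quad A\x=\y. \label{eq:l1}
\end{equation}
If $\xt$ is known to be nonnegative, one uses the \emph{positive} $\ell_1$ method
\begin{equation}
\min\|\x\|_1\quad\mbox{subject to}\quad A\x=\y,\quad \x\ge 0. \label{eq:l1pos}
\end{equation}
A method \emph{fails} if $\xt$ is not its unique minimizer. We write $p_{err}(k,m,n)$ and $p^+_{err}(k,m,n)$ for the two failure probabilities. Under the standing assumption of \cite{Sto} that $\xt$ is the unique sparsest solution (true almost surely when $k<m$), failure means that the $\ell_0$ and $\ell_1$ solutions do not coincide. Failure depends on $A$ only through its null-space, so our results apply equally to any random matrix whose null-space is uniform in the Grassmannian. After scaling $\xt$, permuting the columns and, for (\ref{eq:l1}), changing their signs, we may assume that
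\[
\xt_1,\dots,\xt_k>0,\qquad \xt_{k+1}=\dots=\xt_n=0,\qquad \|\xt\|_1=1.
\]

The main results of \cite{Sto}, Theorems 2 and 4 there, are exact formulas for $p^+_{err}$ and $p_{err}$. Their proof identifies failure with the event that the null-space meets a polyhedral cone nontrivially. It then quotes the conic Crofton formula \cite{San}, which expands the probability of this event in the internal and external angles of the faces of the cone, and it computes these angles in specially constructed orthonormal bases. As \cite{Sto} points out, $p_{err}$ can also be assembled from the work on projected polytopes in \cite{Don,AS,BeH,BoH}, and compact Gaussian expressions for the angles are now available \cite{KS}. These alternatives leave the Crofton formula in place. The most elementary proof of that formula we know, due to Amelunxen and Lotz \cite{AL}, deduces it from the principal kinematic formula and the Gauss--Bonnet relation, and obtains the latter from the relations of Sommerville and Euler.

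We replace all of this by counting the edges at one vertex of a polygon (Lemma \ref{lem:two}). Beyond that count we need only basic facts about faces of polytopes, the independence of a Gaussian sample mean from its residuals, and Fourier inversion. The angles arise as probabilities of two simple events. We keep their names to ease comparison with \cite{Sto}, but never use their geometric meaning.

Several ingredients have earlier sources, although we prove what we use. Lemma \ref{lem:bd} is a form of the criterion of Donoho and Tanner \cite{Don,DT}. For $m=n-2$, the idea behind Lemma \ref{lem:two} is the classical link between angle deficiencies and projections of codimension two (Gr\"unbaum \cite{Gru}; see also \cite{Hin}). Counting the facets met by a plane is also familiar from Borgwardt's analysis of the simplex method \cite{Bor}. G\"otze, Kabluchko and Zaporozhets \cite{GKZ} express differences of intersection probabilities through Gaussian images of a cone, and then pass to intrinsic volumes by the Crofton formula. The one-dimensional form of a Gaussian facet probability is in Hug, Munsonius and Reitzner \cite{HMR}, and the law of the affine dependence among $m+2$ Gaussian points in $\mR^m$ is in Frick, Newman and Pegden \cite{FNP}. The use of Fourier inversion follows \cite{Sto}. Our contribution is the observation that the edge count, applied to the Gaussian image in dimension $m+2$, produces the terms of the formulas one at a time.

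Section \ref{sec:pos} contains the complete argument for the positive $\ell_1$. Section \ref{sec:std} gives the few changes needed for the standard $\ell_1$. Throughout, $g_1,g_2,\dots$ are independent standard normals, $\Phi(t)=\frac12\erfc(-t/\sqrt2)$ is their distribution function, and $\erfi(t)=-i\erf(it)$.

\section{Positive $\ell_1$}
\label{sec:pos}

Let $A_d$ consist of the first $d$ rows of one $n\times n$ standard Gaussian matrix, and set
\[
V=\{0,e_1,\dots,e_n\},\qquad Q=\conv V,\qquad P_d=A_dQ,\qquad \y_d=A_d\xt .
\]
Since $Q=\{\x\ge0:\|\x\|_1\le1\}$, failure with $d$ equations is the event
\[
\cE_d=\{A_d\z=\y_d\mbox{ for some }\z\in Q,\ \z\ne\xt\}.
\]
The columns of $A_d$ are independent and have densities. Hence the following holds almost surely, and we assume it from now on.
\begin{quote}
{\bf (G)} Each $A_d$ has rank $d$ and is one-to-one on the affine hull of every $T\subset V$ with $|T|\le d+1$.
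\end{quote}

\begin{lemma}\label{lem:bd}
For each facet $F$ of $P_d$, the set $T=\{v\in V:A_dv\in F\}$ has $d$ elements, and the preimage of $F$ in $Q$ is $\conv T$. The event $\cE_d$ occurs if and only if $\y_d\in\intr P_d$.
\end{lemma}

\begin{proof}
The affine hull of $A_dT$ is a hyperplane, so $|T|\ge d$, and (G) gives $|T|\le d$. The other points of $V$ are mapped strictly to one side of this hyperplane, so the preimage of $F$ is $\conv T$. Thus, if $\y_d$ lies in a facet, (G) shows that $\xt$ is its only preimage in $Q$. If $\y_d\in\intr P_d$, then $\y_d=A_d(t\z)$ for some $\z\in Q$ and $0<t<1$. The point $t\z\in Q$ differs from $\xt$ because $\|t\z\|_1<1$.
\end{proof}

Now let $k\le m\le n-2$, and put
\[
l=m+1,\qquad s=m+2 .
\]
Call $T\subset V$ a \emph{candidate} if $|T|=s$ and $\xt\in\conv T$. The second condition means that $T$ contains $e_1,\dots,e_k$. For each candidate define two events,
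\begin{align*}
\cI_T&=\{A_m\z=\y_m\mbox{ for some }\z\in\conv T,\ \z\ne\xt\},\\
\cJ_T&=\{A_s\conv T\mbox{ is a facet of }P_s\}.
\end{align*}

\begin{lemma}\label{lem:two}
The number of candidates $T$ for which $\cI_T\cap\cJ_T$ occurs is $2(\1_{\cE_m}-\1_{\cE_s})$.
\end{lemma}

\begin{proof}
Both $\cE_s$ and $\cI_T$ imply $\cE_m$, and $\cJ_T$ excludes $\cE_s$ by Lemma \ref{lem:bd}. So both quantities vanish unless $\cE_m$ occurs and $\cE_s$ does not. Assume that this is the case. Then $\y_m\in\intr P_m$ and $\y_s\in\partial P_s$.

Let $\rho:\mR^s\to\mR^m$ delete the last two coordinates, and let
\[
K=P_s\cap\rho^{-1}(\y_m).
\]
Since $\intr P_m=\rho(\intr P_s)$, the plane $\rho^{-1}(\y_m)$ meets the interior of $P_s$. Hence $K$ is a two-dimensional convex polygon, each of its edges lies in a facet of $P_s$, and each facet meets $K$ in an edge, in a vertex, or not at all.

By Lemma \ref{lem:bd}, every ridge (face of codimension two) of $P_s$ has the form $A_s\conv T'$ with $|T'|=m+1$. By (G), $A_m=\rho A_s$ is one-to-one on $\conv T'$. Therefore \emph{a ridge contains at most one point of $K$}. This has two consequences. First, each edge of $K$ lies in only one facet, because the intersection of two facets is contained in a ridge. Second, $\y_s$ is a vertex of $K$. Indeed, $\y_s$ lies in a facet and is a convex combination of $k<s$ of its vertices. So it lies in a ridge, and this ridge cuts out the face $\{\y_s\}$ of $K$.

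By Lemma \ref{lem:bd} again, the candidates for which $\cJ_T$ occurs correspond one-to-one to the facets through $\y_s$. As $A_s$ is one-to-one on $\conv T$, the event $\cI_T$ says that this facet contains a second point of $K$, that is, it meets $K$ in an edge at $\y_s$. We are thus counting the edges of $K$ at the vertex $\y_s$, and there are two.
\end{proof}

Up to a permutation of the last $n-k$ coordinates, every candidate is
\[
T_1=\{e_1,\dots,e_{l+1}\}\qquad\mbox{or}\qquad T_2=\{0,e_1,\dots,e_l\}.
\]
There are $\binom{n-k}{n-l-1}$ of the first kind and $\binom{n-k}{n-l}$ of the second. Taking expectations in Lemma \ref{lem:two} gives
\begin{equation}
p^+_{err}(k,m,n)-p^+_{err}(k,m+2,n)
=\frac12\binom{n-k}{n-l-1}\mP(\cI_{T_1}\cap\cJ_{T_1})+\frac12\binom{n-k}{n-l}\mP(\cI_{T_2}\cap\cJ_{T_2}). \label{eq:step}
\end{equation}
We compute first $\mP(\cI_T)$ and then $\mP(\cJ_T\mid\cI_T)$.

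\subsection{Internal angles}
\label{sec:posint}

Let $W\subset\mR^n$ be a fixed subspace of dimension $d+1$. Then $W\cap\ker A_d$ is almost surely a line, and its law is invariant under the rotations of $W$. It is therefore distributed as the line through a standard Gaussian vector $\g_W$ of $W$. If $C\subsetneq W$ is a closed convex cone, then $C\cap(-C)$ is a proper subspace of $W$, and so
\begin{equation}
\mP(C\cap\ker A_d\ne\{0\})=2\,\mP(\g_W\in C). \label{eq:line}
\end{equation}
The event $\cI_T$ is of this form, with $d=m$ and $C$ the cone generated by $\conv T-\xt$. For $T_1$ and $T_2$ these cones are, respectively,
\[
\Big\{\w\in\mR^{l+1}:\sum_j\w_j=0,\ \w_j\ge0\mbox{ for }j>k\Big\},\qquad
\Big\{\w\in\mR^{l}:\sum_j\w_j\le0,\ \w_j\ge0\mbox{ for }j>k\Big\}.
\]
A standard Gaussian vector of the hyperplane $\sum_j\w_j=0$ is $(g_j-\bar g)_{j\le l+1}$, where $\bar g$ is the mean of $g_1,\dots,g_{l+1}$. Hence $\mP(\cI_{T_1})=2\beta_1(l)$ and $\mP(\cI_{T_2})=2\beta_2(l)$, where
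\begin{equation}
\beta_1(l)=\mP(g_{k+1},\dots,g_{l+1}\ge\bar g),\qquad
\beta_2(l)=\mP(g_{k+1},\dots,g_l\ge0,\ g_1+\dots+g_l\le0). \label{eq:beta}
\end{equation}

To write these as integrals, let $f_r$, for $r\ge k$, be the density of the measure
$B\mapsto\mP(g_1+\dots+g_r\in B,\ g_{k+1},\dots,g_r\ge0)$. By independence, its Fourier transform is
\begin{equation}
\psi_r(t)=\big(\mE e^{-itg_1}\big)^k\big(\mE e^{-itg_1}\1_{g_1\ge0}\big)^{r-k}
=\frac{e^{-rt^2/2}}{2^{r-k}}\left(1-i\erfi\left(\frac t{\sqrt2}\right)\right)^{r-k}. \label{eq:psi}
\end{equation}
Since $|\psi_r(t)|\le e^{-kt^2/2}$, we may take $f_r(u)=\frac1{2\pi}\int\psi_r(t)e^{itu}dt$. Since $\bar g$ is independent of the residuals $g_j-\bar g$, we also have
\[
f_s(u)=\frac{e^{-u^2/(2s)}}{\sqrt{2\pi s}}\;\mP\Big(g_j-\bar g+\frac us\ge0\mbox{ for }k<j\le s\Big),
\]
and this holds for every $u$ because both sides are continuous. Thus $\beta_1(l)=\sqrt{2\pi s}\,f_s(0)$, while $\beta_2(l)=\int_{-\infty}^0f_l(u)du$ by definition. That is,
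\begin{equation}
\beta_1(l)=\sqrt{\frac{l+1}{2\pi}}\int_{-\infty}^\infty\psi_{l+1}(t)\,dt,\qquad
\beta_2(l)=\frac1{2\pi}\lim_{x\to\infty}\int_{-\infty}^\infty\psi_l(t)\,\frac{1-e^{-itx}}{it}\,dt. \label{eq:betaint}
\end{equation}

\subsection{External angles}
\label{sec:posext}

Let $a_1,\dots,a_n\in\mR^s$ be the columns of $A_s$. The event $\cJ_T$ says that all of $A_sV$ lies on one side of the hyperplane through $A_sT$.

\subsubsection{Handling $T_1$}
\label{sec:posext1}

Let $\bar a$ be the mean of $a_1,\dots,a_s$, and condition on the residuals $a_j-\bar a$, $j\le s$. They determine $\cI_{T_1}$, because $\sum_{j\le s}\w_ja_j=\sum_{j\le s}\w_j(a_j-\bar a)$ whenever $\sum_{j\le s}\w_j=0$. They also determine a unit normal $\nu$ of the hyperplane through $a_1,\dots,a_s$ (say, the one whose first nonzero coordinate is positive). The vectors $\bar a,a_{s+1},\dots,a_n$ are independent of the residuals and of one another. So, conditionally,
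\[
h=\nu^T\bar a\sim N(0,1/s)\qquad\mbox{and}\qquad \xi_j=\nu^Ta_j\sim N(0,1),\quad j>s,
\]
are independent. The hyperplane is $\{a:\nu^Ta=h\}$. The event $\cJ_{T_1}$ requires the remaining columns to lie on the same side of it as the origin, which means $\sign(h)\xi_j\le|h|$ for all $j>s$. Hence $\mP(\cJ_{T_1}\mid\cI_{T_1})=\mE\,\Phi(|h|)^{n-s}=2\gamma_1(l)$, where
\begin{equation}
\gamma_1(l)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-t^2/2}\,\Phi\left(\frac t{\sqrt{l+1}}\right)^{n-l-1}dt. \label{eq:gamma1}
\end{equation}

\subsubsection{Handling $T_2$}

Condition on $a_1,\dots,a_l$. They determine $\cI_{T_2}$ and span a hyperplane through the origin. The other $n-l\ge1$ columns fall on either side of it independently with probability $\frac12$. Hence $\mP(\cJ_{T_2}\mid\cI_{T_2})=2\gamma_2(l)$, where
\begin{equation}
\gamma_2(l)=2^{-(n-l)}. \label{eq:gamma2}
\end{equation}

With $l=m+1$, equation (\ref{eq:step}) now reads
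\[
p^+_{err}(k,m,n)-p^+_{err}(k,m+2,n)=2\binom{n-k}{n-l-1}\beta_1(l)\gamma_1(l)+2\binom{n-k}{n-l}\beta_2(l)\gamma_2(l).
\]
Adding two equations at a time, we arrive at $n$ or $n-1$ equations. Clearly $p^+_{err}(k,n,n)=0$. Also, (\ref{eq:line}) with $W=\mR^n$ and the cone generated by $Q-\xt$ gives $p^+_{err}(k,n-1,n)=2\beta_2(n)=2\beta_2(n)\gamma_2(n)$. Summing the differences proves the following, which is Theorem 2 of \cite{Sto}.

\begin{theorem}[Positive $\ell_1$ -- exact failure probability]\label{thm:pos}
Let $1\le k\le m\le n$, and let $A\in\mR^{m\times n}$ have i.i.d.\ standard normal entries or a uniformly distributed $(n-m)$-dimensional null-space. For every fixed nonnegative $\xt$ with $k$ nonzero entries, (\ref{eq:l1pos}) fails with probability
\[
p^+_{err}(k,m,n)=2\sum_{\substack{m<l\le n-1\\ l-m\ {\rm odd}}}\binom{n-k}{n-l-1}\beta_1(l)\gamma_1(l)
+2\sum_{\substack{m<l\le n\\ l-m\ {\rm odd}}}\binom{n-k}{n-l}\beta_2(l)\gamma_2(l),
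\]
where $\beta_1,\beta_2,\gamma_1,\gamma_2$ are given by (\ref{eq:psi})--(\ref{eq:gamma2}).
\end{theorem}

\subsection{Comparison with the published results -- positive $\ell_1$}
\label{sec:poscomp}

For $j=1,2$, the numbers $\beta_j(l)$ and $\gamma_j(l)$ are those denoted $\phi_{int}(0,F_j^{(l,+)})$ and $\phi_{ext}(F_j^{(l,+)},C_w^+)$ in \cite{Sto}. Two misprints there should be kept in mind when comparing. The prefactor $(2\pi)^{-1/2}$ of (\ref{eq:gamma1}) is printed as $(2\pi)^{-l/2}$, and the integrand $e^{z^2}$ of $\erfi$ is printed as $e^{z^2/2}$. Also, the second integral in (\ref{eq:betaint}) is written there as a principal value, which changes nothing since the integrand is bounded.

As a check, take $(k,m,n)=(3,4,6)$. Theorem \ref{thm:pos} gives $\beta_1(5)+3\beta_2(5)$. By (\ref{eq:beta}) both terms are trivariate normal orthant probabilities, and the usual arcsine formula yields
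\[
p^+_{err}(3,4,6)=\frac12-\frac3{4\pi}\left(\arcsin\frac15+2\arcsin\frac1{\sqrt5}\right)=0.23055\ldots
\]
Table 2 of \cite{Sto} reports $0.2305$ from theory and $0.2307$ from simulation.

\section{Standard $\ell_1$}
\label{sec:std}

Now take $V=\{\pm e_1,\dots,\pm e_n\}$, so that $Q$ is the unit $\ell_1$ ball and $\cE_d$ is the event that (\ref{eq:l1}) fails with $d$ equations. In (G) and in the definition of a candidate, allow only sets $T$ that contain no pair $\pm e_j$. The image of such a set consists of independent Gaussian vectors, so (G) again holds almost surely.

The origin is now interior to $P_d$, so no facet contains both $A_de_j$ and $-A_de_j$. The sets attached to facets and ridges in the proofs of Lemmas \ref{lem:bd} and \ref{lem:two} are therefore of the allowed kind, and both proofs apply word for word. A candidate consists of $e_1,\dots,e_k$ and $l-k+1$ further basis vectors with arbitrary signs. It is carried to $T_1$ by a signed permutation of the last $n-k$ coordinates. Thus, for $k\le m\le n-2$ and $l=m+1$,
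\begin{equation}
p_{err}(k,m,n)-p_{err}(k,m+2,n)=\frac12\,2^{l-k+1}\binom{n-k}{n-l-1}\mP(\cI_{T_1}\cap\cJ_{T_1}). \label{eq:stdstep}
\end{equation}

\subsection{Internal angles}

The event $\cI_{T_1}$ is unchanged and has probability $2\beta_1(l)$. We also need the final values of the recursion. Again $p_{err}(k,n,n)=0$. The cone generated by $Q-\xt$ is
\[
C_w=\Big\{\w\in\mR^n:\sum_{j\le k}\w_j+\sum_{j>k}|\w_j|\le0\Big\}.
\]
Splitting it according to the signs of the last $n-k$ coordinates shows that its Gaussian measure is $2^{n-k}\beta_2(n)$. By (\ref{eq:line}),
\[
p_{err}(k,n-1,n)=2\cdot2^{n-k}\beta_2(n).
\]

\subsection{External angles}

Condition as in Section \ref{sec:posext1}. The points $-a_1,\dots,-a_s$ are automatically on the same side of the hyperplane as the origin. For $j>s$ both $a_j$ and $-a_j$ must be on that side, which means $|\xi_j|\le|h|$. Hence $\mP(\cJ_{T_1}\mid\cI_{T_1})=\mE\,(2\Phi(|h|)-1)^{n-s}=2\gamma(l)$, where
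\begin{equation}
\gamma(l)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-t^2/2}\left(2\Phi\left(\frac t{\sqrt{l+1}}\right)-1\right)^{n-l-1}dt. \label{eq:gamma}
\end{equation}
So $\mP(\cI_{T_1}\cap\cJ_{T_1})=4\beta_1(l)\gamma(l)$. Summing (\ref{eq:stdstep}) proves the following, which is Theorem 4 of \cite{Sto}.

\begin{theorem}[Standard $\ell_1$ -- exact failure probability]\label{thm:std}
Let $k,m,n$ and $A$ be as in Theorem \ref{thm:pos}. For every fixed $\xt$ with $k$ nonzero entries, (\ref{eq:l1}) fails with probability
\[
p_{err}(k,m,n)=2\sum_{\substack{m<l\le n-1\\ l-m\ {\rm odd}}}2^{l-k+1}\binom{n-k}{n-l-1}\beta_1(l)\gamma(l)
\;+\;2\cdot2^{n-k}\beta_2(n)\,\1_{n-m\ {\rm odd}},
\]
where $\beta_1,\beta_2,\gamma$ are given by (\ref{eq:psi}), (\ref{eq:betaint}) and (\ref{eq:gamma}).
\end{theorem}

\subsection{Comparison with the published results -- standard $\ell_1$}

In the notation of \cite{Sto}, $\beta_1(l)=\phi_{int}(0,F_1^{(l)})$, $\gamma(l)=\phi_{ext}(F_1^{(l)},C_w)$, and $2^{n-k}\beta_2(n)=\phi_{int}(0,C_w)$. The prefactor of $\gamma(l)$ has the misprint noted in Section \ref{sec:poscomp}, and the $l$ in the printed formula for $\phi_{int}(0,C_w)$ should be read as $n$.

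The last term of Theorem \ref{thm:std} is displayed in \cite{Sto} without its parity condition. The condition is implicit there, since the term is the summand $l=n$ of a sum over odd $l-m$, and it cannot be dropped. For example, when $(k,m,n)=(1,1,3)$, recovery succeeds exactly when the first of the three entries of $A$ has the largest absolute value. So $p_{err}=\frac23$, and the sum alone already gives $2\cdot4\cdot\frac16\cdot\frac12=\frac23$.

\section{Conclusion}

Both exact formulas of \cite{Sto} follow from one deterministic count. Each of their terms is half the expected number of facets of $P_{m+2}$ of a given kind that carry an edge of the polygon $K$ at the true solution. This explains why the sums advance in steps of two. It also explains why the terms are products: given the shape of the candidate simplex, which decides $\cI_T$, the chance that it is a facet does not depend on that shape.

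Lemma \ref{lem:two} uses only general position, so it holds almost surely for every random matrix with a density. The Gaussian assumption enters through symmetry and through the evaluation of $\mP(\cI_T\cap\cJ_T)$. Evaluating these probabilities for other distributions would address the question raised at the end of \cite{Sto}. We have not done so here.

\end{document}
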